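# A Short Proof of the Sample-DP Rate for Sparse Reward Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models in Reinforcement Learning from Human Feedback (RLHF) are fitted to sensitive comparisons, often with far more features than samples. For an $s^*$-sparse Bradley–Terry–Luce reward, the main theorem of Ding, Lei, Zhang, Liu and Wang (2026) states that private iterative hard thresholding has squared error $\widetilde O(s^*/n+(s^*)^2/(n^2\varepsilon^2))$ under $(\varepsilon,\delta)$-Sample-DP. We give a short, self-contained proof. Its main step compares every discarded coordinate with a single selected one, which controls thresholding, sampling error and selection noise together. The proof matches or improves the stated dependence on the covariance eigenvalues and needs neither a warm start nor the original sample-size condition. We also make two corrections to the statement. The noise scale needs a small adjustment. More substantially, the original proof uses a curvature property that does not follow from its assumptions. We assume a weaker form of that property, and show that without a curvature hypothesis no estimator attains the rate.

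## 1 Introduction

RLHF adapts a language model by first learning a reward from human choices between pairs of responses. Both the prompts and the choices can be personal, so the fitted reward should be differentially private (DP). For dense rewards, the resulting error is polynomial in the dimension $d$ [10].

Ding et al. [1] avoid this cost when the reward has at most $s^*$ nonzero coefficients. Their algorithm, Sample-DP-IHT, alternates a gradient step on fresh data with a private choice of $s\asymp s^*$ coordinates. Their main result [1, Theorem 4.1] says that it is $(\varepsilon,\delta)$-Sample-DP and that, with high probability,

$$
\|\theta^T-\theta^*\|_2^2\le \widetilde O\left(\frac{\gamma^2s^*}{\mu^3n}+\frac{\gamma (s^*)^2}{\mu^4n^2\varepsilon^2}\right),\tag{1}
$$

where $\mu$ and $\gamma$ bound the eigenvalues of the feature covariance.

The proof in [1] tracks the excess risk through more than thirty displays. It partitions the old, new and true supports, imports three thresholding lemmas, and ends with an induction to keep the projection inactive. Related algorithms have more direct analyses, which still compare blocks of coordinates and require side conditions (Table 1).

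**Table 1.** Analyses of private hard thresholding. Each also uses some form of curvature.

| Analysis | Thresholding argument | Side conditions |
|---|---|---|
| Ding et al. [1] | Three supports, two lemmas of [6], one of [14] | Warm start, large $n$ |
| Zhang and Zhang [20] | Comparison of index sets of equal size | Warm start, small noise |
| Chakraborty et al. [8] | A lemma of [6], Young's inequality twice | Empirical sparse eigenvalues |
| Cai et al. [6, 7], revised versions | Norms of blocks, weighted Young's inequality | Restricted Hessian bounds |
| **This paper** | **One coordinate, triangle inequality** | **None** |

> *How much of this machinery does the bound (1) require?*

A pigeonhole argument and the triangle inequality can replace it. Our contributions are the following.

- **A Three-Sentence Thresholding Argument.** Lemma A.1 compares the private update directly with the population gradient step. It has no free parameter, does not involve the previous support, and holds for noise of any size.
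- **The Full Bound from One Recursion.** Theorem 4.1 gives (1), with $\mu^3$ in place of $\mu^4$, for the original step size and without the warm-start and sample-size conditions. The only results we quote are Bernstein's inequality and a DP composition theorem.
- **Necessity of Curvature.** The original proof uses strong convexity, asserted without proof in [1, Fact B.1(2)]. Theorem 4.5 shows that the boundedness assumptions of [1] alone do not imply (1), for any estimator. Our theorem applies whenever that fact holds, and more generally.

## 2 Related Work

**Private and Sparse Reward Learning.** Chowdhury et al. [10] study private estimation of dense rewards, and Cho and Sun [9] bound the suboptimality of policies trained on private rewards. Yao et al. [19] treat sparse rewards without privacy. The problem, the algorithm and the rate considered here are from [1].

**Iterative Hard Thresholding.** Blumensath and Davies [3] analyze IHT by restricting to the union of the selected and true supports, as we do. Jain et al. [14] handle arbitrary condition numbers by enlarging the sparsity level and tracking function values. Li et al. [15] and Shen and Li [17] show that exact thresholding expands the distance to a sparse vector by a factor $1+O(\sqrt{s^*/s})$. Lemma A.1 is a noisy version of their inequality. By giving up the sharp constant, it needs only the standard fact that the smallest of $k$ entries of a vector is at most its norm divided by $\sqrt k$. Comparing sample-split iterates with a population update is an idea from the EM literature [2, 18].

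**Differentially Private Sparse Learning.** Peeling is due to Dwork et al. [11]. Cai et al. [6] combine it with IHT, and Hu et al. [13] give a sample-split analysis close to that of [1]. The closest arguments to ours work with the distance to the true parameter, and that strategy is theirs. Zhang and Zhang [20] obtain a local contraction for private EM. Chakraborty et al. [8] derive an approximate contraction for peeling from a lemma of [6]. The revised arXiv version of [6] proves a noisy thresholding inequality directly, in the proof of its Lemma 8.3, and [7] uses a direct recursion for generalized linear models. Our simplification is to measure all three errors against the population step through one coordinate. This removes the block comparisons, the weighted inequalities and all control of empirical Hessians.

## 3 Preliminaries

Write $\|\cdot\|$ for the Euclidean norm and $v_S$ for the vector $v$ with its entries outside $S$ set to zero. Let $\Theta_{B,s}=\{\theta\in\mathbb R^d:\|\theta\|\le B,\ \|\theta\|_0\le s\}$, and let $\Pi_B$ be the projection onto the ball of radius $B$.

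The dataset $D=\{(x_i,y_i)\}_{i=1}^n$ consists of i.i.d. comparisons. The vector $x_i$ is the difference between the features of two responses, and $y_i\in\{0,1\}$ records the preferred one. In the Bradley–Terry–Luce model,

$$
\mathbb P(y=1\mid x)=\sigma(\langle x,\theta^*\rangle),\qquad \sigma(t)=1/(1+e^{-t}).
$$

The logistic loss has gradient $\nabla\ell(\theta;x,y)=(\sigma(\langle x,\theta\rangle)-y)x$, with mean

$$
g(\theta)=\mathbb E\big[(\sigma(\langle x,\theta\rangle)-\sigma(\langle x,\theta^*\rangle))\,x\big].
$$

**Assumption 3.1 (Boundedness, as in [1]).** We have $\theta^*\in\Theta_{B,s^*}$ with $s^*\ge1$, every feature vector satisfies $\|x\|_\infty\le1$, and $\Sigma=\mathbb E[xx^\top]$ satisfies $\mu I\preceq\Sigma\preceq\gamma I$ with $\mu>0$.

**Assumption 3.2 (Curvature).** For the sparsity level $s$ used by the algorithm, there is $\alpha\in(0,\mu/4]$ such that

$$
\langle g(\theta),\theta-\theta^*\rangle\ge\alpha\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta_{B,s}.
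$$

Fact B.1(2) of [1] asserts that the population risk is $m(B)\mu$-strongly convex on the whole ball, where $m(B)=\sigma'(B)$. Since $g(\theta^*)=0$, this implies Assumption 3.2 with $\alpha=m(B)\mu$ for every $s$. We set $\kappa=\gamma/\alpha$. Note that $\kappa\ge4$ and $\mu\le\Sigma_{11}\le1$.

**Definition 3.3 (Sample-DP).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-Sample-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ that differ by replacing one record. Removing a record is modeled by replacing its feature vector with $0$.

## 4 Differentially Private Sparse RLHF

We first state the algorithm and its guarantee, and then examine the curvature assumption. Complete proofs are in Appendices A and B.

### 4.1 Sample-DP

Given a step size $\eta$, a sparsity level $s\le d$ and a number of rounds $T\le n$, set

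$$
N=\lfloor n/T\rfloor,\qquad \lambda=\frac{2\eta}{N},\qquad b=\frac{2\lambda\sqrt{3s\log(e/\delta)}}{\varepsilon}.\tag{2}
$$

**Algorithm 1: Sample-DP-IHT [1]**

1. Set $\theta^0=0$ and fix disjoint blocks $D_0,\dots,D_{T-1}$ of $N$ records each.
2. For $t=0,\dots,T-1$, compute
$$
v=\theta^t-\frac\eta N\sum_{(x,y)\in D_t}\nabla\ell(\theta^t;x,y),\qquad \theta^{t+1}=\Pi_B(\mathrm{Peeling}(v)).
$$
3. Return $\theta^T$.

**Algorithm 2: Peeling [6, 11]**

1. Start with $S=\emptyset$.
2. Repeat $s$ times: draw fresh independent $w_1,\dots,w_d\sim\mathrm{Lap}(b)$, and add to $S$ the index $j\notin S$ that maximizes $|v_j|+w_j$.
3. Draw fresh independent $z_1,\dots,z_d\sim\mathrm{Lap}(b)$ and return $v_S+z_S$.

**Theorem 4.1.** *Algorithm 1 is $(\varepsilon,\delta)$-Sample-DP for all $0<\varepsilon,\delta<1$. Suppose that Assumptions 3.1 and 3.2 hold, $\eta=8/(3\gamma)$ and $s\ge10\kappa^2s^*$. For $\zeta\in(0,1)$, put $\Lambda=\log(6sdT/\zeta)$. Then, with probability at least $1-\zeta$,*

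$$
\|\theta^T-\theta^*\|^2\le e^{-T/\kappa}B^2+C\left(\frac{\gamma sT\Lambda}{\alpha^2n}+\frac{s^2T^2\Lambda^2\log(e/\delta)}{\alpha\gamma n^2\varepsilon^2}\right),\tag{3}
$$

*where $C$ is an absolute constant. In particular, $T=\lceil\kappa\log(e+nB^2)\rceil$ gives*

$$
\|\theta^T-\theta^*\|^2\le\widetilde O\left(\frac{\gamma^2s}{\alpha^3n}+\frac{\gamma s^2}{\alpha^3n^2\varepsilon^2}\right),\tag{4}
$$

*where $\widetilde O$ hides only absolute constants and logarithms.*

The idea is as follows. Peeling keeps at least $s-s^*$ coordinates on which $\theta^*$ vanishes, so one of them is tiny compared with the current error. Every discarded coordinate lost to that one and is therefore also tiny, up to noise. At most $s^*$ of the discarded coordinates matter, so thresholding costs less than the gradient step gains.

**Remark 4.2 (Recovering (1)).** The proof in [1] takes $s$ to be a multiple of $(\gamma/\mu)^2s^*$. Its final bound writes $s^*$ for $s$ and suppresses $m(B)$. With the same conventions and $\alpha=m(B)\mu$, (4) becomes

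$$
\widetilde O\left(\frac{\gamma^2s^*}{\mu^3n}+\frac{\gamma(s^*)^2}{\mu^3n^2\varepsilon^2}\right).
$$

This implies (1) because $\mu\le1$. The only condition on $n$ is $n\ge T$, without which the algorithm cannot be run.

**Remark 4.3 (Noise scale).** The algorithm printed in [1] has $\eta/N$ and $\log(1/\delta)$ where (2) has $2\eta/N$ and $\log(e/\delta)$. Our error bound holds unchanged for that smaller scale, and for $\delta\le1/e$ our privacy argument then gives $(3\varepsilon,\delta)$-DP. We use (2) to obtain exactly $(\varepsilon,\delta)$, with the factor $2$ accounting for replacement of a record.

Some change is needed to cover every $\delta<1$. For $n=T=1$ and $x_1=(1,\dots,1)$, the sign of the first nonzero output coordinate reveals $y_1$ except with probability $q=\frac12e^{-\eta/(2b)}$. Privacy requires $1-q\le e^\varepsilon q+\delta$, whereas the printed scale gives $q=o(1-\delta)$ as $\delta\to1$.

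### 4.2 Curvature

This subsection is not needed for the proof of Theorem 4.1. We first give two sufficient conditions for Assumption 3.2. The second covers independent random signs, for which $K=3$ and $\mu=\gamma=1$.

**Proposition 4.4.** *Under Assumption 3.1 and for $s\ge s^*$, Assumption 3.2 holds*

1. *with $\alpha=\sigma'(R)\mu$, if $|\langle x,\theta\rangle|\le R$ almost surely for every $\theta\in\Theta_{B,s}$;*
2. *with $\alpha=\frac12\sigma'(B\sqrt{8K\gamma})\,\mu$, if $\mathbb E\langle x,h\rangle^4\le K(\mathbb E\langle x,h\rangle^2)^2$ for every $h$.*

Assumption 3.1 alone allows $|\langle x,\theta^*\rangle|$ to reach $B\sqrt{s^*}$, where the sigmoid is nearly flat. Exponential losses from this flatness are familiar in logistic regression [12], and they occur here even when $\Sigma=I$.

**Theorem 4.5.** *Let $s^*\ge2$ be even, $d\ge s^*$ and $0<\tau\le B/2$. There is a feature distribution on $\{\pm1\}^d$ with $\Sigma=I$ for which the following holds. For every $n\le e^{\tau\sqrt{s^*}}$ and every estimator $\hat\theta$, private or not, some $\theta^*\in\Theta_{B,s^*}$ with $\|\theta^*\|\le2\tau$ satisfies*

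$$
\mathbb P\big(\|\hat\theta-\theta^*\|\ge\tau/2\big)\ge\tfrac12(1-1/s^*).
$$

**Remark 4.6.** Fix $B,\varepsilon,\delta$, and fix $\tau$ small enough that $\theta^0=0$ meets the warm-start condition of [1]. Let $n=(s^*)^3$, $d=n^2$ and $s^*\to\infty$. All the printed hypotheses of [1, Theorem 4.1] eventually hold, and the right side of (1) tends to zero. Yet the squared error is at least $\tau^2/4$ with probability at least $1/2-o(1)$. So (1) must be read with a curvature hypothesis, as in Theorem 4.1.

## 5 Conclusion

The Sample-DP rate for sparse reward estimation follows from a contraction of the population gradient step and a comparison with one selected coordinate. The argument gives an explicit finite-sample bound from the zero initialization. Beyond boundedness it assumes only curvature, which cannot be dropped.

## A Supporting Lemmas and Facts

**Lemma A.1 (Selection).** *Suppose that Peeling, run on $v$, selects a set $S$ of size $s>s^*$, and that all its selection noises have magnitude at most $\omega$. Then every $u$ with $\|v-u\|_\infty\le\xi$ satisfies*

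$$
\|v_S-\theta^*\|\le\Big(1+\sqrt{\tfrac{s^*}{s-s^*}}\Big)\|u-\theta^*\|+2\sqrt{s^*}\,\omega+3\sqrt s\,\xi .
$$

*Proof.* At least $s-s^*$ indices of $S$ lie outside $S^*=\operatorname{supp}(\theta^*)$, so one of them, $i$, has $|u_i|\le\|u-\theta^*\|/\sqrt{s-s^*}$. Every $j\notin S$ lost to $i$ when $i$ was selected, so $|u_j|\le|u_i|+2\omega+2\xi$. Hence the three terms in

$$
v_S-\theta^*=(u-\theta^*)_{S\cup S^*}-u_{S^*\setminus S}+(v-u)_S\tag{5}
$$

have norms at most $\|u-\theta^*\|$, $\sqrt{s^*}\,(|u_i|+2\omega+2\xi)$ and $\sqrt s\,\xi$, respectively. ∎

**Lemma A.2 (Population step).** *Under Assumptions 3.1 and 3.2, with $\eta=8/(3\gamma)$, every $\theta\in\Theta_{B,s}$ satisfies*

$$
\|\theta-\eta g(\theta)-\theta^*\|\le\Big(1-\frac4{3\kappa}\Big)\|\theta-\theta^*\|.
$$

*Proof.* Let $h=\theta-\theta^*$. Then $g(\theta)=Hh$, where

$$
H=\mathbb E[c(x)\,xx^\top],\qquad c(x)=\int_0^1\sigma'(\langle x,\theta^*+th\rangle)\,dt\in[0,\tfrac14].\tag{6}
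$$

Since $0\preceq\eta H\preceq I$, we have $(I-\eta H)^2\preceq I-\eta H$. Therefore

$$
\|h-\eta Hh\|^2\le\|h\|^2-\eta\langle g(\theta),h\rangle\le\Big(1-\frac8{3\kappa}\Big)\|h\|^2\le\Big(1-\frac4{3\kappa}\Big)^2\|h\|^2.\qquad∎
$$

**Fact A.3 (Tails).** *Let $\Lambda>0$. Each of the following inequalities fails with probability at most $3e^{-\Lambda}$.*

*(a) For i.i.d. $X_1,\dots,X_N\in[-1,1]$ with $\mathbb EX_1^2\le\gamma$,*

$$
\Big|\frac1N\sum_iX_i-\mathbb EX_1\Big|\le\sqrt{2\gamma\Lambda/N}+\Lambda/N.
$$

*(b) For a fixed vector $h$ and a vector $z$ of independent $\mathrm{Lap}(b)$ entries, $|\langle h,z\rangle|\le2b\Lambda\|h\|$.*

Part (a) is Bernstein's inequality [4, Theorem 2.10]. Part (b) is Markov's inequality applied to both signs, since $\mathbb Ee^{\pm\langle h,z\rangle/(2b)}=\prod_j(1-h_j^2/4)^{-1}\le4/3$ when $\|h\|=1$.

**Fact A.4 (Composition [5, Propositions 1.3 and 1.4, Lemma 2.3]).** *An adaptive composition of mechanisms that are $(\varepsilon_i,0)$-DP is $(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta)$-DP for every $\delta\in(0,1)$, where $\rho=\frac12\sum_i\varepsilon_i^2$.*

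## B Main Proofs

### B.1 Proof of Theorem 4.1

**Privacy.** This is the usual argument for peeling [11]. Suppose the replaced record lies in $D_t$. Earlier rounds do not use it and later rounds are post-processing, so it suffices to consider round $t$ with $\theta^t$ fixed.

Each coordinate of $v$ changes by at most $\lambda$, so each of the $s$ released values is $(\lambda/b,0)$-DP. In a selection step, with the other noises fixed, index $j$ wins when $w_j$ exceeds a threshold that changes by at most $2\lambda$. So each of the $s$ selections is $(2\lambda/b,0)$-DP.

Put $p=1/\log(e/\delta)$. Fact A.4 applies with $\rho=5s\lambda^2/(2b^2)\le p\varepsilon^2/4$, and

$$
\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon\big(p/4+\sqrt{1-p}\big)\le\varepsilon.
$$

**Noise bounds.** Set

$$
\xi=\eta\big(\sqrt{2\gamma\Lambda/N}+\Lambda/N\big),\qquad\omega=2b\Lambda.
$$

In round $t$, write $u=\theta^t-\eta g(\theta^t)$ and $a=v_S-\theta^*$. With probability at least $1-\zeta$, every round satisfies

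$$
\|v-u\|_\infty\le\xi,\qquad\text{all Laplace draws lie in }[-\omega,\omega],\qquad|\langle a_S,z\rangle|\le\omega\|a\|.
$$

The first bound is Fact A.3(a), because $D_t$ is independent of $\theta^t$ and the $j$th gradient coordinate has magnitude at most $|x_j|$. The other two are Fact A.3(b), because $z$ is independent of $(v,S)$. Each round involves $(s+2)d+1\le2sd$ inequalities, so the total failure probability is at most $6sdTe^{-\Lambda}=\zeta$.

**Recursion.** Let $r_t=\|\theta^t-\theta^*\|$. The projection only rescales, so $\theta^t\in\Theta_{B,s}$. Since $\sqrt{s^*/(s-s^*)}\le\frac1{3\kappa}$ and $(1+\frac1{3\kappa})(1-\frac4{3\kappa})\le1-\frac1\kappa$, Lemmas A.1 and A.2 give

$$
\|a\|+\omega\le(1-1/\kappa)\,r_t+A,\qquad A:=3\sqrt{s^*}\,\omega+3\sqrt s\,\xi.
$$

The projection does not increase the distance to $\theta^*$. Using convexity of the square in the last step,

$$
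r_{t+1}^2\le\|a+z_S\|^2\le(\|a\|+\omega)^2+s\omega^2\le(1-1/\kappa)\,r_t^2+\kappa A^2+s\omega^2.
$$

Summing the geometric series from $r_0\le B$, and using $\kappa^2s^*\le s/10$ and $\kappa\ge4$, we obtain

$$
r_T^2\le e^{-T/\kappa}B^2+\kappa^2A^2+\kappa s\omega^2\le e^{-T/\kappa}B^2+18\kappa^2s\xi^2+2\kappa s\omega^2.
$$

**Substitution.** Since $\kappa\eta=8/(3\alpha)$, we have, up to absolute constants,

$$
\kappa^2s\xi^2\lesssim\frac{\gamma s\Lambda}{\alpha^2N}+\frac{\kappa s\Lambda^2}{\alpha\gamma N^2},\qquad \kappa s\omega^2\lesssim\frac{s^2\Lambda^2\log(e/\delta)}{\alpha\gamma N^2\varepsilon^2}.
$$

As $\kappa\le s$ and $N\ge n/(2T)$, this proves (3). For the stated $T$, the initial term is at most $1/n\le\gamma^2s/(\alpha^3n)$, which gives (4). ∎

If $s_0=\lceil10\kappa^2s^*\rceil$ exceeds $d$, one can run the algorithm with $s=d$. The middle term of (5) then vanishes, and the same proof gives (3) and (4) with $s_0$ in place of $s$.

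### B.2 Proof of Proposition 4.4

Let $h=\theta-\theta^*$, and let $F$ be the event that $|\langle x,\theta\rangle|$ or $|\langle x,\theta^*\rangle|$ exceeds $R$. Outside $F$, the weight in (6) is at least $\sigma'(R)$, so

$$
\langle g(\theta),h\rangle\ge\sigma'(R)\,\mathbb E\big[\langle x,h\rangle^2\mathbf 1_{F^c}\big].
$$

In case 1, $F$ has probability zero and the claim follows.

For case 2 we use the standard truncation argument (cf. [16]). With $R=B\sqrt{8K\gamma}$, Markov's inequality gives $\mathbb P(F)\le2\gamma B^2/R^2=1/(4K)$. By Cauchy–Schwarz, $\mathbb E[\langle x,h\rangle^2\mathbf 1_F]\le\frac12\mathbb E\langle x,h\rangle^2$. The expectation in the display is therefore at least $\mu\|h\|^2/2$. ∎

### B.3 Proof of Theorem 4.5

We use Le Cam's two-point method. Write $k=s^*$. With probability $1/k$, let the first $k$ coordinates of $x$ all equal one uniform random sign. Otherwise, let them be a uniform sign vector with sum zero. The remaining coordinates are independent uniform signs. For distinct $i,j\le k$,

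$$
\mathbb E[x_ix_j]=\frac1k-\Big(1-\frac1k\Big)\frac1{k-1}=0,
$$

so $\Sigma=I$.

Let $h=(e_1+\dots+e_k)/\sqrt k$ and consider the parameters $\tau h$ and $2\tau h$. The inner product $\langle x,h\rangle$ has magnitude $\sqrt k$ with probability $1/k$ and is zero otherwise. The total variation distance between the two laws of $D$ is therefore at most

$$
\frac nk\big(\sigma(2\tau\sqrt k)-\sigma(\tau\sqrt k)\big)\le\frac nk\,e^{-\tau\sqrt k}\le\frac1k.
$$

The open balls of radius $\tau/2$ around the two parameters are disjoint. Hence the two probabilities that $\hat\theta$ lands in the correct ball sum to at most $1+1/k$, and one of the failure probabilities is at least $\frac12(1-1/k)$. ∎

## Limitations

We treat only the Sample-DP upper bound of [1], and do not revisit its Label-DP results or minimax lower bounds. As in [1], the working sparsity exceeds $s^*$ by the square of a condition number, and the tuning requires bounds on $s^*$, $B$, $\gamma$ and the curvature.
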